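# The Limits of Collaborative Refinement in Federated LoRA: Rank-Dependent Minimax Rates under Contamination and Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated low-rank adaptation (LoRA), $K$ clients report noisy weight matrices that differ from an unknown backbone by adapters of rank $r$. He, Chen and Feng showed that aligned clients can reduce the error outside their shared row space by a factor of order $K^{-1/2}$. Their guarantees require misalignment $\delta=O(K^{-1/2})$ and contaminated clients that are far enough away to be detected. We determine what any procedure can achieve when either condition is removed, for Gaussian noise and fixed matrix dimensions.

With an unseparated contaminated fraction $\varepsilon$, the $r$ leading singular values of the error decay only logarithmically, while the subsequent ones have minimax rate
$$K^{-1/2}+\min\Big\{\varepsilon\big/\sqrt{\log(e+K\varepsilon^2)},\ \big(\varepsilon/\sqrt K\big)^{1/(2r+1)}\Big\}$$
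in units of the noise level. With misalignment $\delta$, the rate beyond the first $2r$ singular values is $K^{-1/2}+(\delta^{2r}/\sqrt K)^{1/(2r+1)}$. Hence the averaging rate survives if and only if $\delta+\varepsilon=O(K^{-1/2})$, and any fixed amount of contamination or misalignment slows it to $K^{-1/(4r+2)}$. The lower bounds come from two populations of rank-$r$ fine-tunes that share $2r$ moments although their backbones differ by a matrix of high rank. The matching upper bounds place no restriction on the size or diversity of the adapters.

## 1 Introduction

LoRA [1] fine-tunes a pretrained matrix $W_0$ by adding an update of small rank. When many clients adapt the same model, their weights have a large component in common, and a server can hope to estimate it more accurately than any one client can.

He, Chen and Feng [2] made this precise for a server that sees only noisy local estimators and has no access to $W_0$. Their procedure, CLAIR, estimates a row space shared by the benign adapters and removes the contaminated clients. It then averages the remaining reports on the orthogonal complement of that row space. Their Theorem 4 attributes the whole gain to this complement, where the mean squared error is divided by the number of benign clients.

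Two conditions support this analysis. The first is separation: at noise level $\tau\asymp K^{-1/2}$, contaminated clients must be much farther than $\tau\sqrt{\log K}$ from benign ones. The second is alignment: benign row spaces must agree to within $\delta=O(K^{-1/2})$. Without these conditions averaging is biased, and the bias can have full rank. In the model of [2], however, every client still differs from the backbone by a matrix of rank at most $r$. A better procedure might use this constraint to remove the bias. We ask how far that is possible.

This is an incidental parameter problem in the sense of Neyman and Scott [3]. The closest result we know is that of Kotekal and Gao [4], who build on Cai and Jin [5]. For a scalar Gaussian mean with a fraction $\varepsilon\le1/4$ of arbitrarily shifted observations, they obtain the rate $K^{-1/2}+\varepsilon/\sqrt{\log(e+K\varepsilon^2)}$. General noise distributions are treated in [6]. Minimax theory for multi-task learning covers outlying tasks, similar representations and shared subspaces [7–10], but to our knowledge not a rank constraint on deviations from an unknown offset. Horwitz, Kahana and Hoshen [11] recover a backbone from LoRA fine-tunes empirically. González-Sanz et al. [12] use debiased moments to estimate an algebraic set from noisy samples, at nearly parametric rates near regular points. Our difficulty lies at the vertex of the cone of rank-$r$ matrices, where no such rate holds uniformly.

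We give matching upper and lower bounds in terms of $K$ and $\varepsilon$, and in terms of $K$ and $\delta$. The rank constraint does help: it confines the logarithmic rate of [4] to exactly $r$ directions. It does not restore the averaging rate. In the other directions the optimal exponent is $1/(4r+2)$, which is $1/14$ for the rank-three adapters in the experiments of [2]. The same exponent governs mixtures with $r+1$ components [13, 14], although our clients need not form any clusters.

Comparing Gaussian mixtures through their moments is standard [14], as are low-frequency matching [4, 5] and minimum distance estimation [15]. The new ingredients are a moment-matching construction that respects the rank constraint, a way to carry it by a small fraction of the clients, and tests built from minors that show it to be optimal.

### 1.1 Notation

The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. We often use Weyl's inequality $\sigma_{i+j-1}(M+N)\le\sigma_i(M)+\sigma_j(N)$. A contraction is a linear map of operator norm at most one. We write $\mathsf D_x$ for the point mass at $x$ and $\phi$ for the standard Gaussian density. The constants $c,C,K_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the dimensions $p,q,r$. All results are stated for $K\ge K_0$.

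## 2 Problem setup

Client $k\in[K]$ reports
$$\widehat W^{(k)}=W^{(k)}+\tau Z_k,\qquad W^{(k)}=W_0+B^{(k)}A^{(k)}\in\mathbb R^{q\times p}.$$
Here $B^{(k)}\in\mathbb R^{q\times r}$, and $A^{(k)}\in\mathbb R^{r\times p}$ has orthonormal rows. The $Z_k$ are independent standard Gaussian matrices, and $\tau$ is known. We assume $r\ge1$ and $n:=\min\{q,p-r\}\ge4r+1$.

Fix $A\in\mathbb R^{r\times p}$ with orthonormal rows, and put $P_A=A^\top A$ and $P_{A^\perp}=I-P_A$. For $\delta\in[0,2\sqrt r]$ and $\varepsilon\in[0,1/4]$, let $\Theta(\delta,\varepsilon)$ consist of the configurations $(W_0,\{B^{(k)},A^{(k)}\})$ for which some benign set $\mathcal C$ satisfies
$$|\mathcal C|\ge(1-\varepsilon)K,\qquad \max_{k\in\mathcal C}\|A^{(k)}-A\|_{\rm F}\le\delta .$$
The value $\delta=2\sqrt r$ imposes no alignment. As in the oracle analysis of [2], the server is given $A$, which only strengthens the lower bounds. Remark 2 treats unknown $A$.

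The target is the shared component $W_0P_{A^\perp}$. Define the minimax error $R_j(\delta,\varepsilon)$ as the infimum of all $t$ for which some estimator $\widetilde W$ satisfies
$$\inf_{\Theta(\delta,\varepsilon)}\ \mathbb P\Big\{\sigma_j\big((\widetilde W-W_0)P_{A^\perp}\big)\le t\Big\}\ge0.9 .$$

**Remark 1 (Interpretation of the loss).** If $\delta=0$, then $W_0P_{A^\perp}=W^{(k)}P_{A^\perp}$ for every benign $k$. The matrix in the loss is then the part of the client's error that [2] calls reducible. Its $j$th singular value is the spectral error left after the best correction by an adapter of rank $j-1$.

If $\delta>0$, some low-rank error must be disregarded. When all clients have the same weights, for example, two valid backbones can differ by an arbitrarily large matrix of rank $2r$. Our lower bounds reach $j=\lfloor(n+1)/2\rfloor$, so they are not caused by this ambiguity.

## 3 Methodology

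Rescale so that $\tau=1$. For probability measures on a Euclidean space, let
$$\|\mathbb P-\mathbb P'\|_{\rm poly}=\sup_{\deg f\le4r+2}|\mathbb P(f>0)-\mathbb P'(f>0)|,\qquad d(\mu,\mu')=\|\mu*\phi-\mu'*\phi\|_{\rm poly},$$
where $f$ ranges over polynomials. Associate with each configuration the measure $\mu=K^{-1}\sum_k\mathsf D_{W^{(k)}}$, and let $\widehat{\mathbb P}$ be the empirical measure of the reports.

From a countable dense subset of $\Theta(\delta,\varepsilon)$, select a configuration whose measure $\mu'$ minimizes $\|\widehat{\mathbb P}-\mu'*\phi\|_{\rm poly}$ to within $K^{-1/2}$. The estimator $\widetilde W$ is the backbone of this configuration.

The sets $\{f>0\}$ form a VC class, and $\mathbb E\widehat{\mathbb P}=\mu*\phi$. The VC inequality therefore gives $\mathbb E\|\widehat{\mathbb P}-\mu*\phi\|_{\rm poly}\le CK^{-1/2}$; see [16, Section 8.3], where the symmetrization argument uses only independence. By Markov's inequality and the triangle inequality,
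$$d(\mu,\mu')\le CK^{-1/2}\quad\text{with probability at least }0.9. \tag{1}$$
It remains to determine how far apart two backbones can be when (1) holds.

## 4 Recovery analysis

### 4.1 Identifiability from moments

Both polynomial lower bounds rest on the following construction. Let $\Gamma=\{\pm1,\dots,\pm(r+1)\}$.

**Lemma 1.** *There is $\theta\in(0,1)$ such that, for each $s\in\{0,\dots,r\}$, there are laws $\lambda_s,\lambda_s'$ of $(t,x)\in\mathbb R^n\times\mathbb R^n$ with the following properties.*

1. *The support of $\lambda_s$ is the set of all points with $(t_i,x_i)\in\Gamma^2$ for at most $s$ indices and $(t_i,x_i)=(0,0)$ for the others. The support of $\lambda_s'$ is the same set with $(0,\theta)$ in place of $(0,0)$.*
2. *The vector $t$ has the same distribution under both laws.*
3. *All moments of total degree at most $2s$ agree.*

Under $\lambda_r$, the matrix $\operatorname{diag}(x)$ is a rank-$r$ fine-tune of $0$. Under $\lambda_r'$, it is a rank-$r$ fine-tune of $\theta I_n$. Thus $2r$ moments do not determine the backbone, even up to low rank. Section S3.3 exhibits a polynomial of degree $2r+1$ that separates any two such populations, so the order $2r$ is maximal.

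### 4.2 Recovery without separation

Write $\ell=\varepsilon/\sqrt{\log(e+K\varepsilon^2)}$.

**Theorem 1 (Contamination).** *Uniformly in $\varepsilon\in[0,1/4]$:*

*(i) for $1\le j\le r$,*
$$R_j(0,\varepsilon)\asymp\tau\big(K^{-1/2}+\ell\big);$$

*(ii) for $r<j\le(n+1)/2$,*
$$R_j(0,\varepsilon)\asymp\tau\Big[K^{-1/2}+\min\Big\{\ell,\ \big(\varepsilon/\sqrt K\big)^{1/(2r+1)}\Big\}\Big].$$

For $j=1$, part (i) is the rate of [4]. The theorem shows that this rate persists through the $r$th singular value and then stops. Part (ii) has three regimes:

- For $\varepsilon\lesssim K^{-1/2}$, contamination does not affect the rate.
- From there up to $\varepsilon\approx K^{-1/(4r)}$, ignoring logarithms, rank-$r$ contamination is as harmful as unrestricted mean shifts.
- For larger $\varepsilon$, the rank constraint yields a polynomial improvement.

### 4.3 Recovery without exact alignment

**Theorem 2 (Misalignment).** *Uniformly in $\delta\in[0,2\sqrt r]$, for $2r<j\le(n+1)/2$,*
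$$R_j(\delta,0)\asymp\tau\Big[K^{-1/2}+\big(\delta^{2r}/\sqrt K\big)^{1/(2r+1)}\Big].$$

The rate balances two effects. Adapters of size $b\tau$, with $b\le1$, can bias the average by $b\delta\tau$. Correcting this bias requires moments of order $2r+1$ and costs $b^{-2r}\tau/\sqrt K$. The hardest adapters therefore lie below the noise level. The misalignment cost in [2] grows with $\max_k\|B^{(k)}\|_{\rm F}$, whereas Theorem 2 is uniform over adapters of every size.

**Remark 2 (Unknown row space).** If $A$ is unknown, let the search in Section 3 also range over $A$. Theorem 1(ii) then holds for $2r<j\le(n+1)/2$, and Theorem 2 holds for $3r<j\le(n+1)/2$. The proofs below include this case.

## 5 Error analysis

We can now say exactly when the averaging rate in Theorem 4 of [2] is attainable.

**Corollary 1.** *Let $2r<j\le(n+1)/2$, and let $\delta,\varepsilon$ depend on $K\to\infty$. Then $R_j(\delta,\varepsilon)=O(\tau K^{-1/2})$ if and only if $\delta+\varepsilon=O(K^{-1/2})$. If $\delta+\varepsilon$ is bounded away from zero, then $R_j(\delta,\varepsilon)$ has exact order $\tau K^{-1/(4r+2)}$.*

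The analysis in [2] also assumes strong and diverse adapters. Its Assumptions 1–4 require a rank condition, block incoherence, a bound $\max_k\|B^{(k)}\|_{\rm F}\le B$, and
$$\kappa_0I_r\preceq\frac1{|\mathcal C|}\sum_{k\in\mathcal C}(B^{(k)}-\bar B)^\top(B^{(k)}-\bar B)\preceq\kappa_1I_r, \tag{2}$$
where $\bar B$ is the benign average. These assumptions remove at most one unit of rank from the obstruction.

**Corollary 2.** *Let $r\ge2$, $\tau^2=1/K$ and $j\le n/2$. Restrict $\Theta(\delta,\varepsilon)$ by Assumptions 1–4 of [2], with suitable constants depending only on $p,q,r$. The minimax error is still at least*
$$c\tau\Big[\big(\delta^{2r-2}/\sqrt K\big)^{1/(2r-1)}+\min\Big\{\ell,\ \big(\varepsilon/\sqrt K\big)^{1/(2r-1)}\Big\}\Big].$$

Gaussian noise satisfies Assumptions 5 and 6 of [2]. Thus, even under all six assumptions, no replacement for CLAIR keeps the averaging rate when $\delta\sqrt K\to\infty$. The same holds when separation is dropped and $\varepsilon\sqrt K\to\infty$.

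These statements concern the reducible error. A client's total mean squared error also contains an in-subspace term of order $qr\tau^2$, which averaging does not affect.

## 6 Summary

The rank constraint allows the shared component to be estimated at a polynomial rate, outside a few directions, with neither separation nor alignment. The optimal exponent deteriorates with the adapter rank, and the full benefit of averaging is available only when $\delta+\varepsilon=O(K^{-1/2})$.

Our upper bounds use Gaussian noise of known variance, and the estimator is not designed to be computationally efficient. We have not tracked the dependence on $p,q,r$. The sharp joint rate when $\delta$ and $\varepsilon$ both tend to zero remains open. So do the indices $j>(n+1)/2$ and, for $\delta>0$, the indices $r<j\le2r$.

# Supplementary Material

By scaling, we take $\tau=1$ in Sections S1–S3.

## S1 Proofs for identifiability (Section 4.1)

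### S1.1 Supporting results

**Lemma S1.** *Let $N\ge2m+1$. There are signed measures $\pi$ on $\{z\in\{0,1\}^N:|z|\le m\}$ and $\pi'$ on $\{z\in\{0,1\}^N:|z|\ge N-m\}$, each of total mass one, whose moments agree up to degree $2m$.*

*Proof.* Otherwise the affine hulls of the two sets of moment vectors are disjoint. Some polynomial of degree at most $2m$ is then $0$ on the first set and $1$ on the second.

Average it over permutations of the coordinates, following Minsky and Papert [17]. On the cube the result equals $f(|z|)$, where $f$ is a univariate polynomial of degree at most $2m$. We have $f=0$ at $0,\dots,m$ and $f=1$ at $N-m,\dots,N$. By Rolle's theorem $f'$ has $2m$ distinct zeros. Hence $f$ is constant, a contradiction. ∎

For signed measures $u,v$ of mass one on $\mathbb R^2$, define
$$\pi[u,v]=\sum_z\pi(z)\bigotimes_{i=1}^N\big(u+z_i(v-u)\big).$$
A monomial of degree at most $2m$ involves at most $2m$ factors, so its integral against the product has degree at most $2m$ in $z$. Thus $\pi[u,v]$ and $\pi'[u,v]$ also share their moments up to degree $2m$.

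### S1.2 Proof of Lemma 1

Let $u=\mathsf D_{(0,0)}$ and $u'=\mathsf D_{(0,\theta)}$, and let $\nu$ be uniform on $\Gamma^2$. Lagrange interpolation gives signed measures $\gamma_y$ on $\Gamma$, continuous in $y$, with $\int f\,d\gamma_y=f(y)$ whenever $\deg f\le2r+1$. Put $\omega=\gamma_0\otimes(\gamma_\theta-\gamma_0)$. This measure is supported on $\Gamma^2$, has zero $t$-marginal, and tends to zero as $\theta\to0$. Its moments agree with those of $u'-u$ up to degree $2r$.

For $S\subseteq[n]$ with $|S|\le s$, take $\pi_S,\pi_S'$ from Lemma S1 on the coordinates outside $S$, with $m=s-|S|$. For a small $a>0$, set
$$\lambda_s=\sum_{|S|\le s}a^{|S|}(\nu-u)^{\otimes S}\otimes\pi_S[u,u+\omega],$$
$$\lambda_s'=\sum_{|S|\le s}a^{|S|}(\nu-u'+\omega)^{\otimes S}\otimes\pi_S'[u'-\omega,u'].$$

*Support and positivity.* Both measures have mass one, because only $S=\emptyset$ contributes mass. In every product, at most $s$ factors differ from $u$, respectively $u'$. The measures are therefore carried by the finite sets in property 1.

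If $\omega$ is replaced by zero, then $\lambda_s$ becomes
$$\sum_{|T|\le s}\big(a^{|T|}+O(a^{|T|+1})\big)\,\nu^{\otimes T}\otimes u^{\otimes T^c},$$
and $\lambda_s'$ becomes the same expression with $u'$. Fix $a$ so that these coefficients are positive. By continuity, every point of the two finite sets has positive mass once $\theta>0$ is small. One choice of $a$ and $\theta$ works for all $s\le r$.

*Marginals.* The $t$-marginal of $\omega$ is zero, and those of $u$ and $u'$ coincide. This gives property 2.

*Moments.* Up to degree $2s$, the moments of $\lambda_s-\lambda_s'$ are those of
$$\sum_{|S|\le s}a^{|S|}(\nu-u)^{\otimes S}\otimes\big(\pi_S[u,u']-\pi_S'[u,u']\big).$$
The measure $\nu-u$ annihilates affine functions. A monomial with nonzero integral against the term indexed by $S$ must therefore have degree at least $2|S|+2(s-|S|)+1=2s+1$. ∎

## S2 Proofs of the lower bounds (Sections 4.2 and 4.3)

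### S2.1 Supporting results

For a signed measure $\rho$, define
$$\|\rho\|_{\rm H}^2=\int\frac{(\rho*\phi)^2}{\phi}=\iint e^{\langle x,y\rangle}\,d\rho(x)\,d\rho(y)=\sum_\alpha\frac1{\alpha!}\Big(\int x^\alpha d\rho\Big)^2 .$$
This norm is multiplicative over tensor products. If $\mu(\{0\})\ge c$, then $\chi^2(\mu'*\phi\,\|\,\mu*\phi)\le\|\mu-\mu'\|_{\rm H}^2/c$. If also $\|\mu-\mu'\|_{\rm H}\le c'K^{-1/2}$ for a small enough $c'$, the $K$-fold products of $\mu*\phi$ and $\mu'*\phi$ are within $0.1$ in total variation. We then call $\mu$ and $\mu'$ *indistinguishable*.

Take $A=[I_r,0]$, and pad matrices with zeros as needed. Call a pair $(W_0,\mu)$ *admissible* if independent draws $W^{(k)}\sim\mu$ give, with probability at least $0.8$, a configuration in the parameter class with backbone $W_0$. An estimator that meets the definition of $R_j$ succeeds with probability at least $0.72$ under an admissible pair.

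**Lemma S2.** *Suppose $(0,\mu)$ and $([0,hI_n],\mu')$ are admissible, and $\mu,\mu'$ are indistinguishable. Then $R_j\ge h/2$ for $j\le(n+1)/2$.*

*Proof.* By Weyl's inequality, the two events on which the loss is below $h/2$ are disjoint. If $R_j<h/2$, their probabilities under the first pair would be at least $0.72$ and $0.62$, which is impossible. ∎

Taking two point masses with $h=cK^{-1/2}$ proves $R_j\gtrsim K^{-1/2}$ in both theorems.

The next lemma imitates a small move of an atom by reweighting a fixed density. It is a version of the Fourier matching in [4, 5]. We add a Gaussian window, which keeps the density within $O(b^2)$ of a point mass.

**Lemma S3.** *For $b\in(0,1]$, let $\nu_b$ be the probability measure with density proportional to $(1+x^2/b^2)^{-2}e^{-x^2}$. Then $\|\nu_b-\mathsf D_0\|_{\rm H}\le Cb^2$. For all $y,y'\in[-b,b]$ there is a function $g$ with*
$$\int g\,d\nu_b=0,\qquad|g|\le\frac{C|y-y'|}{b},\qquad\|\mathsf D_y-\mathsf D_{y'}-g\nu_b\|_{\rm H}\le C|y-y'|e^{-1/(7b^2)} .$$

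*Proof.* Let $\Phi(x)=(x^m/\sqrt{m!})_{m\ge0}$, viewed as a square-summable sequence, so that $\|\rho\|_{\rm H}=\|\int\Phi\,d\rho\|$. We have $\|\Phi(x)-\Phi(0)-x\Phi'(0)\|\le x^2e^{x^2/2}$. The measure $\nu_b$ is symmetric, and its normalizing constant has order $b$. Integration gives the first claim.

The entire function $F(z)=e^{-z^2}\Phi(z)$ satisfies $\|F(x+iv)\|=e^{-x^2/2+3v^2/2}$. Shifting the contour by $|\xi|/3$ bounds its Fourier transform by $Ce^{-\xi^2/6}$. Take a real Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$, and put $\chi_b=b^{-1}\chi(\cdot/b)$. By Fourier inversion, $F-F*\chi_b$ and its derivative are bounded by $Ce^{-1/(7b^2)}$.

Let $\rho_y(dx)=e^{y^2-x^2}\chi_b(y-x)\,dx$. Then $\int\Phi\,d(\mathsf D_y-\rho_y)=e^{y^2}(F-F*\chi_b)(y)$. Hence $\rho_y-\rho_{y'}$ approximates $\mathsf D_y-\mathsf D_{y'}$ with the stated error. For $|y|\le b$,
$$\big|\partial_y\{e^{y^2}\chi_b(y-x)\}\big|\le Cb^{-2}(1+x^2/b^2)^{-2}.$$
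The density of $\rho_y-\rho_{y'}$ with respect to $\nu_b$ is thus at most $C|y-y'|/b$ in absolute value. Its mean is bounded by the approximation error, since total mass is the first coordinate of $\int\Phi\,d\rho$. Subtracting this mean gives $g$. ∎

### S2.2 Lower bound in Theorem 1

Assume $\varepsilon>0$. In both parts we take $h\le c_0\ell$ and $b=C_1h/\varepsilon$. The constant $C_1$ is chosen large first, and $c_0$ is then chosen small. This ensures $(r+1)h\le b\le1$ and
$$he^{-1/(7b^2)}\le c_0\varepsilon(e+K\varepsilon^2)^{-1/2}\le c_0K^{-1/2}. \tag{S1}$$
Each law below is supported on rank-$r$ fine-tunes of its backbone and puts mass at least $1-\varepsilon/10$ on the backbone itself. By Markov's inequality, the resulting configuration lies in $\Theta(0,\varepsilon)$ with probability at least $0.9$.

**Part (i).** Let $h=c_0\ell$ and $a=\varepsilon/(10r^2)$. For $|y|\le h$, take $g_y$ from Lemma S3 for the pair $(y,0)$, and set
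$$\mu_y=(1-a)\mathsf D_y+\big(a-(1-a)g_y\big)\nu_b .$$
For large $C_1$ this is a probability measure, and $\|\mu_y-\mu_0\|_{\rm H}\le Che^{-1/(7b^2)}$.

For $M\in[-h,h]^{r\times r}$, place the product law $\mu_M=\bigotimes_{i,l}\mu_{M_{il}}$ on an $r\times r$ block of the last $p-r$ columns. It is admissible with backbone $M$ in that block. By (S1), it is indistinguishable from the law for $M=0$.

Now draw $M$ uniformly. We use a standard anti-concentration argument (cf. [18]). For a fixed $r\times r$ matrix $T$, the value $\sigma_r(T-M)$ is at least $r^{-1/2}$ times the least distance from a column to the span of the other columns. The projection of a column on any fixed unit vector has density at most $\sqrt r/(2h)$. Conditioning on the other columns and taking a union bound gives $\mathbb P\{\sigma_r(T-M)\le ch\}\le0.1$.

The data are within $0.1$ in total variation of data independent of $M$. Any estimator therefore has $r$th singular value of error at most $ch$ with probability at most $0.2<0.72$. Thus $R_j\ge R_r\ge ch$ for $j\le r$.

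**Part (ii).** Let $h=c_0\min\{\ell,(\varepsilon/\sqrt K)^{1/(2r+1)}\}$ and $a=\varepsilon/(10n)$. We construct laws on $\mathbb R^n$ and embed them by $y\mapsto[0,\operatorname{diag}(y)]$.

Let $\alpha,\alpha'$ be the laws of $hx$ under $\lambda_r,\lambda_r'$. Let $\beta_i,\beta_i'$ be the laws of $(hx_l)_{l\ne i}$ under $\lambda_{r-1},\lambda_{r-1}'$. Define signed measures of mass one by
$$\xi=\alpha+a\sum_{i=1}^n(\nu_b-\mathsf D_0)\otimes\beta_i,\qquad\xi'=\alpha'+a\sum_{i=1}^n(\nu_b-\mathsf D_0)\otimes\beta_i',$$
where the first factor acts on coordinate $i$. Lemmas 1 and S3 give
$$\|\xi-\xi'\|_{\rm H}\le Ch^{2r+1}+C\varepsilon b^2h^{2r-1}\le CC_1^2\,h^{2r+1}/\varepsilon . \tag{S2}$$

We now turn $\xi'$ into a probability measure. Its atomic part $\alpha'-a\sum_i\mathsf D_0\otimes\beta_i'$ has mass $1-na$ and total variation at most $2$. Given an atom $y$, reset its coordinates to $\theta h$ one at a time. If the atom comes from $\mathsf D_0\otimes\beta_i'$, begin with coordinate $i$. This writes $\mathsf D_y-\mathsf D_{\theta h\mathbf 1}$ as a sum of at most $r$ terms
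$$(\mathsf D_{y_l}-\mathsf D_{\theta h})\otimes\mathsf D_z .$$
In each term, at most $r-1$ coordinates of $z$ lie in $h\Gamma$, and the others equal $\theta h$. Property 1 of Lemma 1 therefore gives $\beta_l'(\{z\})\ge c$.

Replace each first factor by the measure $g\nu_b$ of Lemma S3. Total mass is preserved, and the result has the form
$$\mu'=(1-na)\mathsf D_{\theta h\mathbf 1}+\sum_{l=1}^n(a+G_l)\,(\nu_b\otimes\beta_l'),$$
with functions $G_l$ satisfying $|G_l|\le Ch/b=C\varepsilon/C_1$. For large $C_1$, the measure $\mu'$ is nonnegative. Every point of its support differs from $\theta h\mathbf 1$ in at most $r$ coordinates, and $\|\mu'-\xi'\|_{\rm H}\le Che^{-1/(7b^2)}$.

The same operation on $\xi$, resetting coordinates to $0$, gives a law $\mu$ with backbone $0$. By (S1) and (S2), $\mu$ and $\mu'$ are indistinguishable when $c_0$ is small. Lemma S2 gives $R_j\ge\theta h/2$. ∎

### S2.3 Lower bound in Theorem 2

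We may assume $\delta\sqrt K\ge1$, since otherwise $K^{-1/2}$ is the larger term. Fix vectors $v_1,\dots,v_{n+r}\in\mathbb R^r$, any $r$ of which are linearly independent. Let $V$ have rows $v_1^\top,\dots,v_n^\top$. Set $b=c_0(\delta\sqrt K)^{-1/(2r+1)}$ and $h=c_1b\delta$, with $c_0,c_1$ small enough that $h\le b\le1$. Let $\mu,\mu'$ be the laws of
$$\big[\,b\operatorname{diag}(t)V,\ h\operatorname{diag}(x)\,\big]$$
under $\lambda_r,\lambda_r'$. The backbones are $0$ and $[0,\theta hI_n]$.

In either case the adapter $[U,X]$ has at most $r$ nonzero rows. The corresponding rows of $U$ are $bt_iv_i^\top$ with $|t_i|\ge1$. Hence $X=UG$ for some $G$ with $\|G\|_{\rm F}\le Ch/b\le\delta$, provided $c_1$ is small. Take $A^{(k)}=(I+GG^\top)^{-1/2}[I,G]$ and $B^{(k)}=U(I+GG^\top)^{1/2}$. Then
$$\|A^{(k)}-A\|_{\rm F}^2=\sum_i\Big(2-\frac2{\sqrt{1+\sigma_i(G)^2}}\Big)\le\|G\|_{\rm F}^2\le\delta^2,$$
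so both pairs are admissible.

By Lemma 1, a moment on which $\mu$ and $\mu'$ differ has degree at least $2r+1$ and involves $x$. It follows that
$$\|\mu-\mu'\|_{\rm H}\le Cb^{2r}h\le Cc_0K^{-1/2}.$$
Also $\mu(\{0\})\ge c$. For small $c_0$, Lemma S2 gives $R_j\ge\theta h/2\asymp(\delta^{2r}/\sqrt K)^{1/(2r+1)}$. ∎

## S3 Proofs of the upper bounds (Sections 4.2 and 4.3)

### S3.1 Supporting results

We use two properties of $d$. First, it does not increase when both measures are mapped by an affine map whose linear part is a contraction. Indeed, the mapped noise has covariance at most $I$, and adding independent Gaussian noise makes it standard. Conditionally on the added noise, the preimage of a set $\{f>0\}$ is a set of the same kind.

Second, suppose $|f|\le L$ and each set $\{f>t\}$ is, up to a Lebesgue null set, the positivity set of a polynomial of degree at most $4r+2$. Integrating over levels and translates gives
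$$\Big|\int f*\phi*g\ d(\mu-\mu')\Big|\le2L\|g\|_1\,d(\mu,\mu'). \tag{S3}$$

Fix an even Schwartz probability density $\kappa$ on $\mathbb R$, with $\kappa(0)>0$ and Fourier transform supported in $[-1,1]$. We use the same letter for its tensor powers. On a space of matrices with at most $2r+1$ rows, put
$$Q(X)=\det(I+XX^\top),\qquad\psi=Q^{-1}*\kappa .$$
By the Cauchy–Binet formula, $Q$ is the sum of the squares of all minors of $X$, including the empty minor $1$. A *minor form of size $L$* is a linear combination of products of two minors, with coefficients whose absolute values sum to at most $L$. The weight $\psi$ lets us use these polynomials as tests even when the adapters are unbounded.

**Lemma S4.** *We have $\psi\le1$ and $\psi\asymp1/Q$. Every minor form $P$ of size $L$ satisfies*
$$\Big|\int P\psi\ d(\mu-\mu')\Big|\le CL\,d(\mu,\mu').$$

*Proof.* The bound $\psi\le1$ follows from $Q\ge1$. A derivative of a minor is zero or a signed minor, so $|\partial^\alpha Q|\le CQ$ and $|\partial^\alpha P|\le CLQ$ for every $\alpha$. Taylor's formula gives $Q(X+Y)\le C(1+\|Y\|_{\rm F})^{4r+2}Q(X)$. Using this in both directions proves $\psi\asymp1/Q$.

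Expanding $P(X)$ about $X-Y$ inside the convolution yields the finite sum
$$P\psi=\sum_\alpha\frac1{\alpha!}\,\frac{\partial^\alpha P}{Q}*(Y^\alpha\kappa).$$
Each $Y^\alpha\kappa$ has a smooth, compactly supported Fourier transform. It therefore equals $\phi*g_\alpha$ for a Schwartz function $g_\alpha$. Apply (S3) to each term. ∎

From now on, $\mu$ and $\mu'$ are the true and fitted measures, $d=d(\mu,\mu')$, and $M=\widetilde W-W_0$. Let $E$ be the sum of the true and fitted reference row spaces, and let $m=\dim E$. Thus $m=r$ if $A$ is known, and $m\le2r$ otherwise. Write $W=[W_E,W_\perp]$ in an orthonormal basis adapted to $E\oplus E^\perp$.

If $\sigma_s(N)\ge h>0$, the singular value decomposition gives contractions $L,R$ with $LNR=hI_s$ and with the rows of $L$ in the column space of $N$. When we apply such maps, we keep the names $\mu,\mu'$ for the image measures. The case $h=0$ below is always trivial.

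### S3.2 Upper bound in Theorem 1

Work on the event (1), and put $\zeta=K^{-1/2}$.

*The leading singular value.* Let $h=\sigma_1(M_\perp)$. Project on the top singular pair and recenter. Then $\mu$ and $\mu'$ have atoms of mass at least $1-\varepsilon$ at $-h/2$ and $h/2$, respectively.

Let $F=\operatorname{sign}*\kappa$ and $b^{-2}=\frac12\log(e^2+\varepsilon/\zeta)$. We have $b^{-1}\kappa(\cdot/b)=\phi*g$, where $\widehat g(\xi)=\widehat\kappa(b\xi)e^{\xi^2/2}$. Hence $\|g\|_1\le C(\|\widehat g\|_2+\|\widehat g'\|_2)\le Ce^{1/b^2}$. Applying (S3) to the sign function gives
$$2(1-\varepsilon)F\big(h/(2b)\big)-2\varepsilon\le Ce^{1/b^2}\zeta\le C(\zeta+\sqrt{\varepsilon\zeta}).$$
For $K\ge K_0$, this forces $F(h/(2b))\le1/2$. The function $F$ is odd, nondecreasing and tends to one, and $F'(0)>0$. So $F(x)\ge cx$ whenever $x\ge0$ and $F(x)\le1/2$. Therefore
$$\sigma_1(M_\perp)\lesssim b(\varepsilon+\zeta)\lesssim\ell+\zeta . \tag{S4}$$

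*The $(r+1)$th singular value.* Let $h=\min\{1,\sigma_{r+1}(M_\perp)\}$. Choose contractions with $LM_\perp R=hI_{r+1}$, and pass to $X=L(W-W_0)_\perp R$. Then $\det X=0$ under $\mu$ and $\det(X-hI)=0$ under $\mu'$. Moreover $\mu'(\{hI\})\ge1-\varepsilon$.

The minor forms
$$\det X\qquad\text{and}\qquad\det X\,\{\det X-\det(X-hI)\}$$
have sizes $1$ and $Ch$, and both vanish under $\mu$. Lemma S4 gives
$$\Big|\int\psi\det X\,d\mu'\Big|\le Cd,\qquad\int\psi\,(\det X)^2\,d\mu'\le Chd .$$
The atom at $hI$ contributes at least $ch^{r+1}$ to the first integral. By Cauchy–Schwarz, the remaining mass contributes at most $C\sqrt{\varepsilon hd}$ in absolute value. Thus $h^{r+1}\lesssim d+\sqrt{\varepsilon hd}$. For $K\ge K_0$ this implies $h<1$, and hence
$$\sigma_{r+1}(M_\perp)\lesssim\zeta^{1/(r+1)}+(\varepsilon\zeta)^{1/(2r+1)} . \tag{S5}$$

*Combining the bounds.* If $\varepsilon\ge\zeta^{r/(r+1)}$, the second term in (S5) dominates, and we take the better of (S4) and (S5). Otherwise $\varepsilon^{2r}\le\zeta$, so $\ell\le\varepsilon\le(\varepsilon\zeta)^{1/(2r+1)}$ and (S4) suffices. Finally, $\sigma_{j+m-r}(MP_{A^\perp})\le\sigma_j(M_\perp)$. This proves both parts and the corresponding claim in Remark 2. ∎

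### S3.3 Upper bound in Theorem 2

Let $h=\min\{1,\sigma_{m+r+1}(M)\}$. We prove the deterministic bound
$$h\lesssim d+(\delta^{2r}d)^{1/(2r+1)} . \tag{S6}$$
On the event (1), it gives $h<1$ for $K\ge K_0$. Theorem 2 and the rest of Remark 2 then follow from $\sigma_j(MP_{A^\perp})\le\sigma_j(M)$.

**Case $\delta\le1/2$.** Projecting the columns of $M$ off the column space of $M_E$ changes $M$ by a matrix of rank at most $m$. Hence there are contractions with $LM_E=0$ and $LM_\perp R=hI_{r+1}$. Pass to
$$X=[U,Y]=\big[L(W-W_0)_E,\ L(W-W_0)_\perp R\big].$$
Each adapter $\Delta=B^{(k)}A^{(k)}$ satisfies
$$\Delta P_{A^\perp}=\Delta A^\top(A^{(k)}A^\top)^{-1}A^{(k)}P_{A^\perp},$$
where the inverse has norm at most $2$ and $\|A^{(k)}P_{A^\perp}\|_{\rm op}\le\delta$. The same holds in the fitted configuration. Consequently $\operatorname{rank}U\le r$ under both measures, and
$$Y=UG\ \text{ under }\mu,\qquad Y=hI+UG\ \text{ under }\mu',$$
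where $G$ depends on the client and $\|G\|_{\rm op}\le2\delta\le1$.

Let $b=\min\{1,h/(4(r+1)\delta)\}$, with $b=1$ if $\delta=0$. Define
$$H=I+b^{-2}UU^\top,\qquad P(X)=\operatorname{tr}\big\{\operatorname{adj}(H)\,(Y-\tfrac h2I)\big\}.$$

We first check that $P$ is a minor form of size $Cb^{-2r}$. The trace of $\operatorname{adj}(H)$ is a sum of squared minors of $U/b$ of order at most $r$. For a column $y$ of $Y$,
$$y^\top\operatorname{adj}(H)y=\det(H+yy^\top)-\det H$$
is the sum of the squared minors of $[U/b,y]$ that use the column $y$. Each of these uses at most $r$ columns of $U/b$. Differentiating in $y$ expresses the entries of $\operatorname{adj}(H)y$ in the required form.

On both supports, $\operatorname{tr}H^{-1}\ge1$, because $U$ has $r+1$ rows and rank at most $r$. Also $\|H^{-1}U\|_{\rm op}\le b/2$, so
$$|\operatorname{tr}(H^{-1}UG)|\le(r+1)b\delta\le h/4 .$$
It follows that $P\le-\frac h4\det H$ under $\mu$ and $P\ge\frac h4\det H$ under $\mu'$. On both supports we also have $I+XX^\top\preceq3H$, so $\psi\det H\ge c$. Lemma S4 yields $h\lesssim b^{-2r}d$, which is (S6).

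**Case $\delta>1/2$.** Here we use no alignment. Since $\sigma_{2r+1}(M)\ge h$, we can choose contractions with $LMR=hI_{2r+1}$ and pass to $X=L(W-W_0)R$. Expand
$$\det\big(zX+(hI-X)\big)=\sum_{i=0}^{2r+1}z^ic_i(X).$$
The coefficient $c_i$ is a signed sum of products of an order-$i$ minor of $X$ and an order-$(2r+1-i)$ minor of $hI-X$. Since $h\le1$, it is a minor form of size $C$.

Under $\mu$, the coefficients with $i>r$ vanish. Under $\mu'$, those with $i\le r$ vanish. Setting $z=1$ shows that $\sum_{i>r}c_i$, a polynomial of degree at most $2r+1$, equals $0$ under $\mu$ and $h^{2r+1}$ under $\mu'$.

Let $P$ be this polynomial plus the sum of the squared minors of $X$ of order $r+1$. Then $P=0$ under $\mu$. Under $\mu'$, Weyl's inequality gives $\sigma_{r+1}(X)=h$. Writing $\sigma_i=\sigma_i(X)$, we obtain
$$\frac PQ\ge c\,\frac{h^{2r+1}+h^2\prod_{i\le r}\sigma_i^2}{\prod_{i\le r}(1+\sigma_i^2)}\ge c'h^{2r+1}.$$
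For the last step, use the first term of the numerator if $\sigma_1\le1$. Otherwise use the second term and $\sigma_2,\dots,\sigma_r\ge h$. Lemma S4 now gives $h^{2r+1}\lesssim d$, which is (S6) in this case. ∎

## S4 Proofs for error analysis (Section 5)

### S4.1 Proof of Corollary 1

The classes $\Theta(\delta,\varepsilon)$ increase in both arguments and are contained in $\Theta(2\sqrt r,0)$. Theorems 1 and 2 therefore give the necessity of $\delta+\varepsilon=O(K^{-1/2})$, as well as the last assertion.

For sufficiency, use the estimator for $\Theta(\delta,0)$. Setting the contaminated adapters to zero gives a configuration in that class with the same backbone. Its measure is within $\varepsilon$ of $\mu$ in total variation. Hence (1) holds for this configuration with the bound $CK^{-1/2}+2\varepsilon$, and (S6) applies. ∎

### S4.2 Proof of Corollary 2

Use the two-point constructions of Section S2 with $r-1$ active coordinates on the first $n-1$ rows, and scale them by $\tau$. Add $[w_k^\top,0]$ as row $n$ of the $k$th adapter, where the $w_k$ are independent and uniform on $\{\pm v_{n+1},\dots,\pm v_{n+r}\}$. This row is independent of the other rows and has the same law under both hypotheses. The total variation distance is therefore unchanged.

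Each adapter still has at most $r$ nonzero rows. In Section S2.3, general position of the $v_i$ lets us impose the extra equation $w_k^\top G=0$ while keeping $\|G\|_{\rm F}\le\delta$. In all the constructions, row $n$ of a benign left factor is thus $w_k^\top$.

With probability tending to one, the left factors are uniformly bounded, because $\tau=K^{-1/2}$ and $\nu_b$ has Gaussian tails uniformly in $b$. The law of large numbers for the $w_k$ then gives (2).

It remains to check the rank and incoherence conditions. They concern the matrix that stacks the blocks $(B^{(k)}-B^{(l)})A$ over benign pairs. By (2), it has rank $r$, and its $r$th singular value is at least $\sqrt{\kappa_0}\,|\mathcal C|$. Each block of its left singular vectors therefore has squared Frobenius norm at most $4B^2/(\kappa_0|\mathcal C|^2)=O(K^{-2})$. This is the block incoherence condition of [2].

Both pairs remain admissible for $K\ge K_0$, and Lemma S2 with $n-1$ in place of $n$ completes the proof. ∎
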